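# From Tuples to Edge Pairs: Substructure Extraction in Narrow Decoder-Only Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A decoder-only Transformer can read an $n$-vertex graph as text and write out the copies of a $k$-vertex pattern. Dai et al. proved this at constant depth with hidden dimension $O(n^k)$, using one coordinate per candidate tuple. *How much of this width does the task need?* We show that width $O(n+n^{k-4})$ suffices, with a number of layers independent of $n$ and $k$. In particular, every pattern with at most five vertices can be extracted at linear width. The bound counts the MLP neurons, respects the causal mask, and uses no pause tokens or chain of thought. For large patterns we obtain width $n^{\omega k/3-2/3+\varepsilon}$, where $\omega$ is the matrix multiplication exponent. This is polynomially below the bound obtained by placing the Nešetřil–Poljak algorithm in the MLPs. For patterns with vertex cover number $\tau$ we obtain width $O(n+n^{\tau-1})$. Finally, we show that lowering the exponent $\tau-1$, or the exponent $k-4$ at $k=6$, would give small circuits for Orthogonal Vectors or 6-Clique.

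## 1 Introduction

Language models answer questions about graphs that they see only as token sequences. Dai et al. [1] study this ability through substructure extraction: the model receives a directed graph and a pattern, and must generate the occurrences of the pattern. Their extraction theorems [1, Theorems 3.5, 3.8 and 3.10] treat a unique copy, many copies, and patterns of varying size. All three use hidden dimension $O(n^k)$. The construction gathers the graph at one position and evaluates an indicator tensor with $n^k$ entries there.

Known algorithms already improve on this. Nešetřil and Poljak reduce pattern detection to matrix multiplication [2], which has small constant-depth threshold circuits [3]. This route gives width about $n^{\omega k/3}$, but it cannot go below $n^{\lceil 2k/3\rceil}$, the size of the largest matrix involved. It also leaves the positions that describe the graph almost idle.

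We put those positions to work. Each copy is assigned to the token of its last edge, which can see the whole copy despite the causal mask. That token fixes two pattern vertices. It attends to an earlier edge token, which fixes two more. Only the remaining $k-4$ vertices need coordinates. Our contributions are as follows.

1. We reduce the width in all three extraction theorems from $O(n^k)$ to $O(n+n^{k-4})$. Together with a second construction for large $k$, this beats the matrix multiplication route for every $k\ge3$.
2. We give bounds whose exponents depend on the shape of the pattern and not on its size. They include linear width for all trees and cycles.
3. We prove reductions that identify obstacles to further improvement.

## 2 Preliminary

### 2.1 Problem formulations

**Graphs and copies.** Graphs are directed and loopless, and opposite edges are allowed. The host $G$ has vertex set $[n]$. The pattern $H$ has vertex set $[h]$, where $h\le k\le n$. We assume that $H$ has an edge, since otherwise the answer does not depend on $G$. A *copy* is a tuple $x\in[n]^h$ of distinct vertices such that $(x_u,x_v)\in E(G)$ for all $(u,v)\in E(H)$. These are the 1-entries of the indicator tensor defined in the appendix of [1]. Vertex cover number and treewidth refer to the underlying undirected graph.

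**Input.** We use the two encodings of [1]. The adjacency list $\mathsf{AL}(G)$ gives, for $v=1,\dots,n$, the token $v$, a colon and the out-neighbors of $v$, with commas between blocks. The edge list $\mathsf{EL}(G)$ gives the tail and head of each edge, with bars between edges. The input is
$$\langle\mathrm{bos}\rangle\ \mathsf{Enc}(G)\ \langle\mathrm q\rangle\ \mathsf{AL}(H)\ \langle\mathrm a\rangle,\qquad \mathsf{Enc}\in\{\mathsf{AL},\mathsf{EL}\}.$$
As in [1], the pattern follows the graph, so the graph tokens cannot see it.

**Output.** A Transformer *extracts* a family of patterns if, for every $G$ and every $H$ in the family, greedy decoding generates each copy exactly once, with commas between copies, and then $\langle\mathrm{eos}\rangle$. No uniqueness assumption is made. This task contains the three extraction tasks of [1].

### 2.2 Model settings

We use the architecture of Feng et al. [4], on which [1] builds. A layer consists of causal multi-head softmax attention and a two-layer GeLU MLP, each with a residual connection. The *width* is the largest of the residual dimension, the MLP hidden dimension and the total dimension of the heads. Weights and stored values are fixed-point numbers with $O_k(\log n)$ bits. Each inner product and each scalar function value is rounded to this precision.

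Weights may depend on $n$, $k$, the family and the encoding. Constants in width bounds may depend on $k$ and $\varepsilon$. In Section 3, $O(1)$ layers or heads means an absolute constant, and $O_k(1)$ means a constant depending only on $k$.

## 3 Expressiveness for Substructure Extraction

### 3.1 Filtration of the host graph

Dai et al. filter the pattern across layers. We filter the host graph across positions.

**Definition 1 (Prefix Filtration and Anchor).** A position $q$ is an *edge position* if it holds the head of an edge of $G$. We write this edge as $e_q=(c_q,d_q)$. Let $G_p$ be the graph on $[n]$ with the edges $e_q$, $q\le p$. The *anchor* of a copy is the least $p$ for which it is a copy in $G_p$.

The anchor of a copy is an edge position. Attention from that position reaches every edge of the copy.

### 3.2 Arbitrary patterns

**Theorem 1 (Expressiveness for Pattern Extraction).** *For every $k\ge2$, a log-precision Transformer with $O(1)$ layers, $O_k(1)$ heads and width $O(n+n^{k-4})$ extracts all patterns with at most $k$ vertices.*

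To see the idea, delete the endpoints of the last edge of a copy, and consider the last edge that remains. Its token sees the remaining $k-2$ vertices and all edges among them. It can therefore store their possible placements as a key of dimension $n^{k-4}$. The anchor supplies a query describing which placements are compatible with its own two vertices. The inner product counts completions.

For large $k$, we combine anchors with fast matrix multiplication. Let $\omega(a,b,c)$ be the exponent for multiplying an $n^a\times n^b$ matrix by an $n^b\times n^c$ matrix in characteristic zero. Put
$$\beta(r)=\omega\big(\lfloor r/3\rfloor,\lfloor (r+1)/3\rfloor,\lfloor (r+2)/3\rfloor\big).$$
The classical detection algorithm has exponent $\beta(k)$ [2, 5].

**Theorem 2 (Expressiveness for Large Patterns).** *For every $k\ge3$ and $\varepsilon>0$, a log-precision Transformer with $O(1)$ layers, $O(1)$ heads and width $O(n^2+n^{\beta(k-2)+\varepsilon})$ extracts all patterns with at most $k$ vertices.*

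Symmetrization and splitting into square blocks give
$$\omega r/3\le\beta(r)\le\omega\lfloor r/3\rfloor+(r\bmod 3).$$
Since $2\le\omega\le3$, it follows that
$$\beta(k-2)\le \omega k/3+2-4\omega/3\le\omega k/3-2/3\le\beta(k)-2/3 .$$
The recently announced bound $\omega\le9/4$ [6] gives $\beta(k-2)\le 3k/4-1$. The table compares width exponents. Only the starred entries use [6], and they omit $\varepsilon$.

| $k$ | 3 | 4 | 5 | 6 | 7 | 8 | 11 | 14 |
|---|---|---|---|---|---|---|---|---|
| Dai et al. [1] | 3 | 4 | 5 | 6 | 7 | 8 | 11 | 14 |
| Route of [2, 3], even if $\omega=2$ | 2 | 3 | 4 | 4 | 5 | 6 | 8 | 10 |
| Theorems 1 and 2 | **1** | **1** | **1** | **2** | **3** | **4** | **6.75**\* | **9**\* |

### 3.3 Structured patterns

**Theorem 3 (Expressiveness for Small Vertex Cover).** *A log-precision Transformer with $O(1)$ layers, $O_k(1)$ heads and width $O(n+n^{\tau-1})$ extracts all patterns with at most $k$ vertices and vertex cover number at most $\tau$.*

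**Theorem 4 (Expressiveness for Small Treewidth).** *Consider the patterns with at most $k$ vertices in which deleting the endpoints of any edge leaves treewidth at most $t$. A log-precision Transformer with $O_k(1)$ layers and heads extracts them at width $O(n^{t+1})$, and at width $O(n)$ if $t\le1$.*

The last case includes every oriented tree and cycle.

**Remark.** Theorems 1–4 hold for both $\mathsf{AL}$ and $\mathsf{EL}$, with neighbors listed in any order. They are proved in Appendix B.3.

## 4 Consequences of Narrower Models

A model of width $d$ has about $d^2$ weights. Counting operations therefore leaves open a further square-root saving in width. For the patterns of Theorem 3, however, any polynomial saving would give a circuit upper bound.

In *$\tau$-Orthogonal Vectors* ($\tau$-OV), the input is $\tau$ lists of $N$ Boolean vectors. The question is whether one can choose a vector from each list so that no coordinate is 1 in all of them.

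**Theorem 5 (Reduction from Orthogonal Vectors).** *Fix $\tau\ge3$ and $\varepsilon>0$. Suppose that each pattern with vertex cover number at most $\tau$ can be extracted at log precision and width $O(n^{\tau-1-\varepsilon})$, with numbers of layers and heads independent of $n$. Then there is $\delta>0$ such that, for every constant $c$, $\tau$-OV in dimension $c\log_2N$ has Boolean circuits of size $O(N^{\tau-\delta})$. The same holds with "treewidth at most $\tau-1$" in place of "vertex cover number at most $\tau$".*

Unless such circuits exist, the exponent of Theorem 3 is optimal as a function of $\tau\ge3$, and that of Theorem 4 is within 1 of optimal for $t\ge2$.

**Proposition 6 (Reduction from 6-Clique).** *Let $0<\varepsilon\le1$. If six-vertex patterns can be extracted at log precision with constantly many layers and heads and width $O(n^{2-\varepsilon})$, then 6-Clique has Boolean circuits of size $n^{2\omega-\varepsilon(\omega-2)+o(1)}$.*

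If $\omega>2$, this would improve the bound $n^{2\omega+o(1)}$ of [2].

The usual evidence for the hardness of OV has been the Strong Exponential Time Hypothesis, and a refutation of the Exponential Time Hypothesis has been announced [7]. We therefore state both results only as reductions. Their proofs, in Appendix B.4, use no hardness hypothesis.

## 5 Related work

**Transformers on graph tasks.** The closest result in our model is [1]. Yehudai et al. [8] count $k$-vertex subgraphs with embedding dimension $O(n^{2-1/k})$. They use unmasked attention and one adjacency row per token, and their bound does not count the size of the MLPs. It thus measures a different resource, although ours is smaller for $k\le5$ even with the MLPs counted. For row tokens, linear embedding dimension suffices for counting triangles [8] and is necessary up to the precision factor [9]. Sanford et al. [10] count cliques at small embedding dimension using pause tokens. Alman and Yu [11] show that attention can solve OV, a precedent for using it to test all pairs of tokens.

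**Subgraph algorithms.** Charging a copy to its last edge is standard in dynamic subgraph counting. Our contribution is to charge twice, so that the remaining test is an inner product of causally available vectors, and to turn such tests into autoregressive listing. Theorem 2 applies [2, 5] after anchoring. Counting in time $n^{\tau+O(1)}$ is known [12], as is detection with exponent equal to treewidth plus one [13]. The squared Vandermonde weight in Theorem 4 comes from extensor coding [14]. The graph in Theorem 5 is similar to the reduction from OV to bicliques in [15]. Batch evaluation by rectangular matrix multiplication was used for threshold circuits by Williams [16].

## 6 Conclusion

Substructure extraction does not require a coordinate for every tuple. The tokens of a textual graph already index pairs of vertices, and attention compares pairs of tokens. This removes four from the width exponent, down to linear width. It remains open whether sublinear width suffices for five-vertex patterns, and whether attention can lower the coefficient of $k$ for large patterns.

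## A Limitation

Our results concern expressiveness and say nothing about what training finds. The graph tokens prepare for every possible pattern, so the hidden constants grow quickly with $k$. In Theorems 1, 3 and 4, so does the number of heads. Theorem 2 improves on [1] with absolute bounds on both layers and heads.

We improve the extraction theorems of [1], but not the intermediate statement [1, Theorem 3.3], whose prescribed output itself has $n^k$ entries. We prove no unconditional lower bound.

## B More on Theoretical Analysis

### B.1 Preliminaries

We describe the constructions as *programs* that run at all positions in parallel. Position $i$ starts with the numbers $1$ and $i$ and the one-hot vector of its token. An instruction creates a new integer vector in one of four ways:

- an affine map with integer coefficients of magnitude $\mathrm{poly}(n)$;
- a coordinatewise ReLU;
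- a coordinatewise product of two vectors;
- a *sum*, of the form
$$y_i=\sum_{1<j\le i}\mathbf 1[\langle f_i,g_j\rangle=0]\ \langle Q_i,K_j\rangle\,V_j,\qquad\text{where always }\langle f_i,g_j\rangle\ge0. \tag{1}$$

A *round* is a set of instructions that read only the results of earlier rounds. The *size* of a program is its total number of coordinates per position.

Our programs have $O_k(1)$ rounds and sums, polynomial size, and run on sequences of polynomial length. Hence all values are polynomially bounded. Every mask $\langle f_i,g_j\rangle$ that we use is an inner product of 0/1 vectors or the square of a difference of two integers. Sets are stored as indicator vectors, and $\mathbf e_v$ is the one-hot vector of $v$.

The following *local operations* take $O(1)$ rounds and no sums. Their size is proportional to the length of the arrays involved.

- **Comparison.** For an integer $x$, $\mathbf 1[x\ge1]=\mathrm{ReLU}(x)-\mathrm{ReLU}(x-1)$. This also gives equality tests and one-hot encodings. Decoding a one-hot vector is linear.
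- **Boolean functions.** A conjunction is one ReLU, and a function of $O_k(1)$ bits is a sum of disjoint conjunctions. So we can fill an array in which each entry depends on $O_k(1)$ prescribed stored bits.
- **First element.** For a 0/1 array $x$, the array $\mathrm{ReLU}(x_i-\sum_{j<i}x_j)$ marks its first 1.
- **Selection.** An entry, a slice or a branch of a case distinction is selected by multiplying with an indicator and adding.

### B.2 Technical Lemmas

**Lemma B.1 (Compilation).** *A program with $R$ rounds, size $D$ and at most $s$ sums per round is simulated, with error below $1/4$ in every coordinate, by a log-precision Transformer with $O(R)$ layers, at most $2s$ heads and width $O(D)$.*

*Proof.* Give each vector its own residual coordinates. We first implement each instruction on exact inputs, to any prescribed inverse-polynomial accuracy.

For the first three instruction types we follow [4] and use
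$$\mathrm{GeLU}(x)-\mathrm{GeLU}(-x)=x,\qquad |\mathrm{GeLU}(\lambda x)/\lambda-\mathrm{ReLU}(x)|\le1/\lambda,$$
$$\mathrm{GeLU}(x)+\mathrm{GeLU}(-x)=\sqrt{2/\pi}\,x^2+O(x^4).$$
After polynomial rescaling, the last identity gives squares, and polarization gives products. Each output coordinate uses $O(1)$ neurons.

For a sum, first multiply $g,K,V$ by the indicator that the token is not $\langle\mathrm{bos}\rangle$. Let $B=\mathrm{poly}(n)$ bound the sequence length, all $|\langle Q_i,K_j\rangle|$ and all $\|V_j\|_\infty$. For $0<\eta\le1/B$ and $\sigma\in\{0,1\}$, use a head with values $V_j$ and scores
$$\sigma\eta\langle Q_i,K_j\rangle-\Lambda\langle f_i,g_j\rangle+\Lambda\mathbf 1[j=1].$$
The softmax denominator is $e^\Lambda+O(B)$. A position with nonzero mask has exponentiated score $O(e^{-\Lambda})$. Hence the head output $o_i^\sigma$ satisfies
$$e^\Lambda o_i^\sigma=\sum_{1<j\le i}\mathbf 1[\langle f_i,g_j\rangle=0]\,e^{\sigma\eta\langle Q_i,K_j\rangle}V_j+O(B^3e^{-\Lambda}).$$
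Subtracting the two heads gives
$$\eta^{-1}e^\Lambda(o_i^1-o_i^0)=y_i+O(\eta B^4)+O(\eta^{-1}B^3e^{-\Lambda}).$$
Choose $\eta$, and then $e^{-\Lambda}$, to be sufficiently small inverse polynomials.

All weights are polynomially bounded. Near the exact values, each implementation is Lipschitz in its inputs and weights with a polynomial constant. Thus any inverse-polynomial output tolerance is met by some inverse-polynomial tolerance for inputs and rounding. Choose these tolerances backwards from the last round. There are $O_k(1)$ rounds, so $O_k(\log n)$ bits suffice. ∎

It is therefore enough for a program to compute the one-hot vector of the next token, which we use as the logits.

**Lemma B.2 (Edge Queries).** *With $O(1)$ rounds and sums and size $O(n)$, each edge position $q$ can recognize itself and compute $e_q$, and each position from $\langle\mathrm a\rangle$ onwards can compute $H$.*

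*Suppose further that edge positions store vectors $K_q,V_q$, and that position $i$ holds a vector $Q$, sets $X,Y\subseteq[n]$ and an integer $0\le p\le\min(i,4n^2-1)$. Then position $i$ can compute the* edge query
$$\sum_{\text{edge positions }q\le p}\mathbf 1[c_q\in X]\,\mathbf 1[d_q\in Y]\,\langle Q,K_q\rangle V_q \tag{2}$$
*with $O(1)$ rounds and sums and size $O(n+\dim Q+\dim V)$. The range may also be $q=p$ or $p<q\le i$, and the high digit of $q$ in base $2n$ may be prescribed.*

*Proof.* Counting delimiters tells each position which segment it belongs to. A second sum counts the colons and commas so far in each segment.

In an adjacency list, a vertex token is the head of an edge exactly when there has been one more colon than commas. The tail is the number of commas plus one. In an edge list, a vertex token is a head exactly when its predecessor is a vertex token. The predecessor is read with the mask $(i-1-j)^2$.

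Parse the pattern in the same way. Summing the $k\times k$ indicator matrices of its edges gives its adjacency matrix, and its number of colons is $h$.

Every edge position is below $4n^2$, so it has two digits in base $2n$. These are found by $O(n)$ comparisons. The condition $q\le p$ splits into two disjoint cases: the high digit of $q$ is smaller, or the high digits agree and the low digit of $q$ is no larger.

In each case, all restrictions in (2) say that a label of $q$, taking $O(n)$ values, lies in a set held by position $i$. The number of violated restrictions is an inner product of 0/1 vectors of length $O(n)$. Use it as the mask in (1), with $V=0$ away from edge positions. The other ranges are handled identically. ∎

Unspecified sets in (2) are $[n]$, and unspecified $Q,K$ are the scalar 1. At size $O(n)$, edge queries give $e_p$, the position of a given edge, and the in- and out-neighbors of a given vertex in $G_p$.

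At size $O(n^2)$, a single sum with values $q\,\mathbf e_{c_q}\otimes\mathbf e_{d_q}$ gives the *position table* of all edges seen so far. The preceding data, and the adjacency matrix of $G_p$, can then be obtained by local operations.

We next reduce listing to search. For each pattern, divide the copies into $O_k(1)$ *classes*. The class of a copy must be determined by the relative order in which the images of the pattern edges appear in the input. Each class comes with a fixed ordering of $V(H)$, and hence a lexicographic order on tuples.

A *box* is a product $\prod_{u\in V(H)}L_u$ with $L_u\subseteq[n]$. A *search routine* is a program that receives, at a position $i$, an edge position $p\le i$, a class and a box. It returns the least copy in that class and box with anchor $p$, or reports that there is none.

**Lemma B.3 (From Search to Listing).** *Suppose each pattern in a family of patterns with at most $k$ vertices has a search routine with $R$ rounds and size $O(D)$, where $D\ge n$. Then a program with $O(R+1)$ rounds and size $O(D)$ extracts the family. If $D\ge n^2$ and the routines use only local operations and the position table, the program has $O(1)$ sums.*

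*Proof.* Order the copies by anchor, then by class, and then lexicographically. Each edge position $p$ runs the routines in parallel for all patterns and classes, with its own position and the full box. For each pattern, it stores the first copy with anchor $p$ and a flag saying whether one exists.

Consider a position at or after $\langle\mathrm a\rangle$. It knows $H$, so it can run the steps below for all patterns and select the relevant result. Let $o$ be the number of commas in the answer so far. Let $s$ be the number of vertex tokens in the answer so far, minus $ho$.

Number the tuples from zero. The last complete tuple $x$ has number $o'=o$ if $s=h$, and $o'=o-1$ otherwise. Each vertex token $j$ of the answer knows its own values $o_j,s_j$. One sum with mask $(o_j-o')^2$ retrieves $x$, if token $j$ contributes its vertex in coordinate $s_j$.

We compute the successor of $x$. Read the positions of its edges. These determine its anchor $p$ and its class. In the coordinate order of that class, the tuples greater than $x$ form the $h$ boxes
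$$\{y:\ y_1=x_1,\dots,y_{j-1}=x_{j-1},\ y_j>x_j\},\qquad j\in[h].$$
At anchor $p$, search these boxes in the class of $x$, and search the full box in every later class. If any search succeeds, the least result is the successor.

Otherwise we need the least flagged edge position $p'>p$. Use an edge query over $q>p$, where $Q$ is the one-hot vector of $H$, $K_q$ is the vector of flags, and $V_q$ is the one-hot high digit of $q$. The first positive coordinate is the high digit of $p'$. Fix this digit and repeat to get the low digit. A third query fetches the stored copy. If there is no previous tuple, use only this step, with $p=0$.

If no next copy exists, output $\langle\mathrm{eos}\rangle$. Otherwise output a comma when $s=h$, and the image of pattern vertex $s+1$ in the next copy when $s<h$. By induction on the output length, every copy is generated exactly once.

There are two stages of $O_k(1)$ parallel searches. Outside them, only reading the edge positions of $x$ takes more than $O(1)$ sums, and the position table makes that step local. ∎

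**Lemma B.4 (Distinct Representatives).** *Given $C_1,\dots,C_r\subseteq[n]$ with $r\le k$, local operations of size $O(n)$ find the lexicographically least tuple of distinct representatives, if one exists, in $O(1)$ rounds.*

*Proof.* Each entry of the least tuple is among the $r$ smallest elements of its set. Otherwise one of those elements is unused and could replace it. Extract these elements by comparing prefix sums with $1,\dots,r$, and test the at most $r^r$ combinations in parallel. ∎

### B.3 Proofs for Section 3

By Lemmas B.1 and B.3, it suffices to construct search routines. All of them start in the same way.

**The reduced problem.** The class of a copy always records the pattern edge $(u_1,u_2)$ whose image appears last. Except in the proof of Theorem 1, it records nothing else. Its vertex ordering starts with $u_1,u_2$.

Given $p$ and a box, read $e_p=(a,b)$ and the neighbors of $a$ and $b$ in $G_p$. Report failure unless $a\in L_{u_1}$ and $b\in L_{u_2}$. Also report failure if $(u_2,u_1)\in E(H)$ but $(b,a)\notin E(G_p)$.

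Let $W=V(H)\setminus\{u_1,u_2\}$. For $u\in W$, let $R_u$ consist of the $y\in L_u\setminus\{a,b\}$ such that the map $(u_1,u_2,u)\mapsto(a,b,y)$ sends every pattern edge between $u$ and $\{u_1,u_2\}$ into $G_p$. The copies sought correspond exactly to the following *solutions*:
$$\text{copies }z\text{ of }H[W]\text{ in }G_p\text{ with }z_u\in R_u\text{ for all }u\in W. \tag{3}$$
This preparation takes $O(1)$ rounds and size $O(n)$. If $W$ is empty, we are done.

We prove Theorem 3 first, since Theorem 1 uses its routine.

**Proof of Theorem 3.** A vertex cover of $H$ contains $u_1$ or $u_2$. Hence $W=S\sqcup I$, where $|S|\le\tau-1$ and $I$ is independent. Order $S$ before $I$.

For nonempty $J\subseteq I$, $y\in[n]$ and $z\in[n]^S$, let $\phi^q_J(y,z)$ be the indicator of two conditions:

- $y$ is not an entry of $z$;
- for each $u\in J$, the map $(u,S)\mapsto(y,z)$ sends every pattern edge between $u$ and $S$ into $G_q$.

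Put $C_u(z)=\{y\in R_u:\phi^p_{\{u\}}(y,z)=1\}$ and $R_J=\bigcap_{u\in J}R_u$. Then
$$\Big|\bigcap_{u\in J}C_u(z)\Big|=\sum_{y\in R_J}\phi^p_J(y,z).$$
We must compute these numbers without storing an array indexed by both $y$ and $z$.

Adding $e_q$ changes $\phi_J(y,\cdot)$ only for $y\in\{c_q,d_q\}$. For these two vertices, position $q$ stores
$$\Delta^q_J(y)=\phi_J^q(y,\cdot)-\phi_J^{q-1}(y,\cdot).$$
This vector has $n^{|S|}$ entries. Each entry depends on $O_k(1)$ bits of $\mathbf e_y$ and of the neighborhoods of $y$ in $G_q$ and $G_{q-1}$. Telescoping over the edge positions gives
$$\sum_{y\in R_J}\phi_J^p(y,\cdot)=\sum_{y\in R_J}\phi_J^0(y,\cdot)+\sum_{q\le p}\mathbf 1[c_q\in R_J]\Delta_J^q(c_q)+\sum_{q\le p}\mathbf 1[d_q\in R_J]\Delta_J^q(d_q).$$
Since $G_0$ has no edges, the first term is a fixed linear function of the indicator of $R_J$. The other two terms are edge queries.

Inclusion–exclusion now gives $|\bigcup_{u\in J}C_u(z)|$ for all $J$ and $z$. By Hall's theorem, $z$ extends to a solution of (3) exactly when both of the following hold:

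- $z$ is a copy of $H[S]$ in $G_p$, and $z_u\in R_u$ for $u\in S$;
- $|\bigcup_{u\in J}C_u(z)|\ge|J|$ for every nonempty $J\subseteq I$.

The first test needs the adjacency matrix only if $|S|\ge2$, in which case $n^2\le n^{\tau-1}$.

Select the first $z$ that passes. Read the neighborhoods of its entries in $G_p$, form the sets $C_u(z)$, and apply Lemma B.4. The routine has $O(1)$ rounds and size $O(n+n^{\tau-1})$. ∎

**Proof of Theorem 1.** If $H$ has a vertex cover of size at most two, the preceding routine has size $O(n)$. Otherwise $H[W]$ contains an edge for every choice of $(u_1,u_2)$.

Refine the classes by also recording the edge $(u_3,u_4)$ of $H[W]$ whose image appears last. Let $U=W\setminus\{u_3,u_4\}$, so that $|U|\le k-4$. Use the ordering $u_1,u_2,u_3,u_4,U$.

Each edge position $q$ stores the key
$$K_q(z)=\mathbf 1\big[(u_3,u_4,U)\mapsto(c_q,d_q,z)\text{ is a copy of }H[W]\text{ in }G_q\big],\qquad z\in[n]^U.$$
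If $|U|\le1$, this needs only $c_q$, $d_q$ and their neighborhoods in $G_q$. If $|U|\ge2$, position $q$ can store the adjacency matrix of $G_q$, because $n^2\le n^{k-4}$. In both cases the key takes $O(1)$ rounds and size $O(n+n^{k-4})$. It does not depend on $p$ or on the box.

The searching position forms the query
$$Q(z)=\prod_{u\in U}\mathbf 1[z_u\in R_u].$$
We claim that the solutions of (3) in the given class correspond bijectively to the pairs $(q,z)$, with $q$ an edge position, that satisfy
$$q\le p,\qquad c_q\in R_{u_3},\qquad d_q\in R_{u_4},\qquad Q(z)K_q(z)=1. \tag{4}$$

Given a solution in the class, let $q$ be the position of the image of $(u_3,u_4)$, and let $z$ be the image of $U$. By the definition of the class, all edges of the solution lie in $G_q$. So (4) holds.

Conversely, (4) gives a copy of $H[W]$ in $G_q\subseteq G_p$ that respects every $R_u$. This copy maps $(u_3,u_4)$ to $e_q$, which is therefore its last edge. This proves the claim.

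It follows that coordinate $c$ of the edge query
$$\sum_{q\le p}\mathbf 1[c_q\in R_{u_3}]\,\mathbf 1[d_q\in R_{u_4}]\,\langle Q,K_q\rangle\,\mathbf e_{c_q}$$
counts the solutions in the class that map $u_3$ to $c$. If all coordinates vanish, report failure. Otherwise take the first positive coordinate $c$.

Repeat the query with $\{c\}$ in place of $R_{u_3}$ and with values $\mathbf e_{d_q}$. This gives the least possible image $d$ of $u_4$. Finally, fetch $K_q$ from the position of the edge $(c,d)$, and select the first $z$ with $Q(z)K_q(z)=1$.

The tuple $(a,b,c,d,z)$ is the least copy sought. The routine has $O(1)$ rounds and size $O(n+n^{k-4})$. ∎

**Proof of Theorem 2.** Obtain $G_p$ and the sets $R_u$ from the position table. Let $r_1,r_2,r_3$ be the three arguments in the definition of $\beta(k-2)$. Split $W$ into consecutive blocks $U_1,U_2,U_3$ with $|U_i|\le r_i$.

For $i\ne j$, let $M_{ij}(z_i,z_j)$ indicate that $(z_i,z_j)$ is a copy of $H[U_i\cup U_j]$ in $G_p$ that respects the sets $R_u$. Every pair of vertices of $W$ lies in some $U_i\cup U_j$. Hence $(z_1,z_2,z_3)$ solves (3) exactly when
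$$M_{12}(z_1,z_2)\,M_{13}(z_1,z_3)\,M_{32}(z_3,z_2)=1.$$
Each matrix has at most $n^{\beta(k-2)}$ entries and is computed by local operations.

Matrix multiplication exponents are symmetric in their arguments and agree over $\mathbb Q$ and $\mathbb C$. So for some constant $m\ge2$, a rational bilinear algorithm multiplies an $m^{r_1}\times m^{r_3}$ matrix by an $m^{r_3}\times m^{r_2}$ matrix with at most $m^{\beta(k-2)+\varepsilon}$ multiplications.

Clear its denominators and take its $\lceil\log_m n\rceil$-th tensor power. The result has integer coefficients of magnitude $\mathrm{poly}(n)$ and uses $O(n^{\beta(k-2)+\varepsilon})$ multiplications. On zero-padded inputs it computes a positive multiple of $M_{13}M_{32}$. It takes three rounds: linear forms, products, and linear forms.

Select the first $(z_1,z_2)$ at which both $M_{12}$ and this product are positive. Then select the first $z_3$ with $M_{13}(z_1,z_3)M_{32}(z_3,z_2)=1$. Apart from the position table, every step is local. The last assertion of Lemma B.3 therefore gives $O(1)$ heads. ∎

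**Proof of Theorem 4.** Let $A$ be the adjacency matrix of $G_p$. For $z\in[n]^W$ put
$$F(z)=\prod_{u\in W}\mathbf 1[z_u\in R_u]\ \prod_{(u,v)\in E(H[W])}A(z_u,z_v)\ \prod_{\substack{u,v\in W\\u<v}}(z_u-z_v)^2 .$$
This is nonnegative, and it is positive exactly on the solutions of (3).

It suffices to compute the marginal $y\mapsto\sum_{z:\,z_w=y}F(z)$ for a given $w\in W$. We can then process the vertices in order, each time replacing $R_w$ by the first point at which the marginal is positive.

Expand the last product into $O_k(1)$ monomials. Each monomial, together with the indicators, is a constant times a product of polynomially bounded one-variable weights. For each monomial, sum out the variables other than $z_w$ along a tree decomposition of $H[W]$, rooted at a bag containing $w$. Each step multiplies $O_k(1)$ tables on at most $t+1$ variables and sums over one variable. For $t\ge1$, this takes $O_k(1)$ rounds and size $O(n^{t+1})$.

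If $t\le1$, then $H[W]$ is a forest, and we can avoid storing $A$. Eliminating an isolated vertex just sums its weights. Eliminating a leaf $u$ with weight vector $f$ multiplies the weight vector of its neighbor $v$, coordinatewise, by a message. There are three cases.

- If only $(u,v)$ is an edge, the message is $A^{\mathsf T}f$. This is the edge query with $Q=f$, $K_q=\mathbf e_{c_q}$ and $V_q=\mathbf e_{d_q}$.
- If only $(v,u)$ is an edge, exchange $c_q$ and $d_q$.
- If both are edges, add these two queries, with $V_q$ set to zero unless $(d_q,c_q)\in E(G_q)$. Each pair of opposite edges then contributes once in each direction, at the later of its two positions.

Every step has size $O(n)$. ∎

### B.4 Proofs for Section 4

Here $\tilde O$ hides polylogarithmic factors. A product of fixed-point matrices can be computed exactly by a fast integer algorithm and then rounded. The circuits below therefore reproduce the Transformer's computation exactly, with its weights hardwired.

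**Proof of Theorem 5.** Put $t=\tau-1\ge2$. We may assume $\varepsilon\le1/2$, and we set $\theta=\varepsilon/4$. Lotti and Romani [17] proved that $\omega(1,1,\kappa)-\kappa\to1$ as $\kappa\to\infty$. Choose an integer $\kappa\ge3$ with
$$\omega(1,1,\kappa)<\kappa+1+\theta/t,$$
and put $\mu=t\kappa$. These constants do not depend on $c$.

Let the lists be $A_0,\dots,A_t$. By repeating vectors, which increases $N$ by a constant factor, assume $N=M^\mu$ for an integer $M$. Split each of $A_1,\dots,A_t$ into sublists of size $M$, and fix one sublist $X_i$ from each.

After padding with zero coordinates, divide the coordinates into $r$ groups of size $g=\lfloor(\theta/t)\log_2M\rfloor$. For large $M$, the constant $r=\lceil2c\mu t/\theta\rceil$ suffices.

*The graph.* For $a\in A_0$, define a host graph with vertex sets $X_1,\dots,X_t$, hubs $w_1,\dots,w_{t-1}$, disjoint copies $Y_1,\dots,Y_r$ of $(\{0,1\}^g)^t$, and a sink $s$. It has the following edges:

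- all edges from $X_i$ to $w_i$ and from $w_i$ to $X_{i+1}$;
- an edge from $x\in X_i$ to $(y_1,\dots,y_t)\in Y_j$ when $y_i$ is the restriction of $x$ to group $j$;
- an edge from $(y_1,\dots,y_t)\in Y_j$ to $s$ when no coordinate of group $j$ is 1 in all of $a,y_1,\dots,y_t$.

The pattern consists of a path $v_1\to\ell_1\to v_2\to\dots\to\ell_{t-1}\to v_t$, together with edges $v_i\to u_j\to\sigma$ for all $i\in[t]$ and $j\in[r]$. The set $\{v_1,\dots,v_t,\sigma\}$ is a vertex cover of size $\tau$.

The host has the $2t+1$ levels $X_1,\{w_1\},X_2,\dots,X_t,\bigcup_jY_j,\{s\}$, and every edge increases the level. Every pattern vertex lies on a directed path with $2t+1$ vertices. Hence a copy maps each $v_i$ to some $x_i\in X_i$, and maps the $u_j$ into $\bigcup_jY_j$.

The vertices $x_1,\dots,x_t$ have exactly one common out-neighbor in each $Y_j$. A copy must use all $r$ of these, and each must point to $s$. So a copy exists exactly when $a,x_1,\dots,x_t$ are orthogonal for some $x_i\in X_i$. The first generated token reveals whether this is the case.

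For the treewidth statement, give each $Y_j$ and each $u_j$ its own sink. The same argument applies. The bags $\{v_1,\dots,v_t,u_j\}$, $\{u_j,\sigma_j\}$ and $\{v_i,\ell_i,v_{i+1}\}$ show that the pattern has treewidth at most $t$.

*Batch evaluation.* We have $n=\Theta(M)$ and $|Y_j|\le M^\theta$. Number the vertices so that the $Y_j$ and the sinks come last. The input then has a prefix of $O(M^{1+\theta})$ tokens that does not depend on $a$, followed by a suffix of $O(M^\theta)$ tokens. Pad the suffixes after $\langle\mathrm a\rangle$ to a common length. By causality, this does not affect the first generated token.

Choose $D=\Theta(M^{t-\varepsilon})$ to bound the width, the vocabulary size and the prefix length. This is possible because $1+\theta\le t-\varepsilon$. For large $M$ we have $D\le M^t$. Building and evaluating the prefix once takes $\tilde O(D^3)\le\tilde O(N)$ gates.

Now evaluate all $N$ suffixes together, layer by layer. They contain $B=O(NM^\theta)$ positions, and $B\ge N\ge D^\kappa$. The weight matrices, the prefix keys and the prefix values are shared by all these positions.

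The embeddings, the linear maps and attention to the prefix therefore reduce to constantly many products of a $D\times D$ matrix with a $D\times B$ matrix. Split the columns into blocks of size $D^\kappa$. By the choice of $\kappa$, each product costs
$$\tilde O(BD^{1+\theta/t})\le\tilde O(BDM^\theta).$$
Building the suffixes, attention within each suffix and all scalar operations cost $\tilde O(DM^\theta)$ per position. The total for this choice of sublists is
$$\tilde O(NM^{t-\varepsilon+2\theta})=\tilde O(NM^{t-\varepsilon/2}).$$

There are $(N/M)^t$ choices of sublists. Taking the OR of all answers gives a circuit of size $\tilde O(N^{\tau-\varepsilon/(2\mu)})$. Thus $\delta=\varepsilon/(3\mu)$ works for every $c$. ∎

**Proof of Proposition 6.** Orient each edge of an undirected graph toward its larger endpoint, and take the transitive tournament on six vertices as the pattern. A copy exists exactly when the graph has a 6-clique. A sorting network builds the input, padded to length $T=\Theta(n^2)$, with $\tilde O(n^2)$ gates.

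Let $d=\Theta(n^{2-\varepsilon})$ bound the width and the vocabulary size. Each matrix product in one forward pass splits into $O((T/d)^2)$ products of $d\times d$ matrices. The scalar operations take $\tilde O(T^2)$ gates. The first generated token is therefore computed by a circuit of size
$$(T/d)^2d^{\omega+o(1)}=n^{2\omega-\varepsilon(\omega-2)+o(1)}.\qquad∎$$
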